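# FINITE TERMINATION OF DAMPED GAUSS–NEWTON METHODS FOR AFFINE VARIATIONAL INEQUALITIES WITHOUT REGULARITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two nonsmooth equation based methods, with least-norm Gauss–Newton steps and an Armijo line search, are shown to stop finitely on every affine variational inequality, from every admissible starting point. Neither regularity nor convergence of the iterates is assumed. The last iterate need not be a solution, but it is an exact one if the residual has fallen below a positive constant determined by the data. With finitely many restarts, the methods solve, or prove unsolvable, every monotone problem and every linear complementarity problem with a sufficient matrix.

Chen [1] proved that several nonsmooth equation based methods for the affine variational inequality problem (VIP) are finite under two hypotheses: the iterates converge to a solution, and that solution is *b*-regular. The second hypothesis excludes nonisolated solutions and linearly dependent binding constraints. Fischer and Kanzow [2] and Sun, Han and Zhao [3] obtained finite termination results for the Harker–Pang method for the linear complementarity problem (LCP), a method built on nonsingular principal submatrices. Recently, Roubal [4] weakened convergence to a vanishing residual for box constrained problems whose principal submatrices are all nonsingular. Xiao, Zhang and Zhong [5] proved finite termination of a projected gradient method when an added refinement step returns a solution. The global convergence theories of the NE/SQP method [6] and the polyhedral Newton-min method [7] also use regularity. In the degenerate case, exact solutions are available from a separate rounding phase [8] and, for special matrix classes, from pivoting [9] or smoothing [10].

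This note removes both hypotheses of [1] for two methods, with no restriction on the matrix and no rounding phase. The first method solves one linear least-squares problem per iteration. The second is NE/SQP with a particular rule for ties. Examples show that the subproblems of [1] can otherwise fail to be finite. The closest precedent is Han's finite algorithm for least-squares solutions of linear inequalities [11,12], whose merit function is convex and smooth. From it we borrow the least-norm step and the idea of a set of rows that eventually only grows. Our merit function is neither convex nor smooth, and the main work is to exclude endless switching between complementary rows under damped steps. Exact arithmetic is assumed, and no polynomial bound on the total number of iterations is claimed.

Let $f:R^n\to R^n$, $g:R^n\to R^m$ and $h:R^n\to R^l$ be affine, and put $S=\{x: g(x)\le 0,\ h(x)=0\}$. The affine VIP asks for $x\in S$ with

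$$(x'-x)^Tf(x)\ge 0\quad\text{for all }x'\in S. \tag{1}$$

Write $z=(x,u,v)\in R^p$, $p=n+m+l$, let $C$ be the set of positions of $u$ in $z$, and define

$$F(z)=Nz+q=\begin{pmatrix} f(x)+\nabla g^Tu+\nabla h^Tv\\ -g(x)\\ -h(x)\end{pmatrix}. \tag{2}$$

The min formulation uses the function $H_1$ whose $i$th component is $\min\{z_i,F_i(z)\}$ for $i\in C$ and $F_i(z)$ for $i\notin C$. The solutions of (1) are the $x$-parts of the zeros of $H_1$, and we call these zeros *solutions* too. Unless stated otherwise, $N$, $q$ and the $m$-element set $C$ are arbitrary, so the LCP is included by taking $m=p$.

Put $y(z)=(F(z),z_C)$, and let $L>0$ be a Lipschitz constant of $y$ in the Euclidean norm. The components $y_j$ are called *rows*. They consist of the *equation rows* $F_i$, $i\notin C$, and the $m$ *pairs* $\{F_i,z_i\}$, $i\in C$. Let $\Omega$ be the set of vectors whose equation rows vanish and whose pairs are nonnegative and complementary. The merit function is the squared distance from $y(z)$ to $\Omega$:

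$$\theta(z)=\sum_{i\notin C}F_i(z)^2+\sum_{i\in C}\psi(z_i,F_i(z)),\qquad \psi(s,t)=\min\{s,t\}^2+\min\{0,\max\{s,t\}\}^2. \tag{3}$$

Distances to the complementarity set are familiar from projection methods; see [13]. We have $\|H_1\|^2\le\theta\le 2\|H_1\|^2$, and $\theta=\|H_1\|^2$ wherever $z_C\ge0$.

The iterates will lie in a nonempty polyhedron $Z\subseteq R^p$. Fix a set of paired rows, called *protected*, each of which is nonnegative on $Z$. For $z\in Z$, the index set $J(z)$ consists of

- all equation rows;
- the smaller row of each pair at $z$, with $F_i$ chosen when $F_i(z)=z_i$;
- the set $T(z)$ of all unprotected paired rows with $y_j(z)\le0$.

By (3), for $J=J(z)$,

$$\theta(z)=\|y_J(z)\|^2,\qquad y_j(z)\ge0\quad (j\notin J). \tag{4}$$

From now on, $J$ denotes one of the $3^m$ sets that contain all equation rows and meet every pair. If $y_j(w)\ge0$ for all $j\notin J$, then the vector equal to $0$ on $J$ and to $y(w)$ elsewhere lies in $\Omega$. For such $w$ and every $z$,

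$$\theta(z)\le\|y_J(z)\|^2+L^2\|z-w\|^2. \tag{5}$$

The polyhedron $y_J(Z)$ has a unique element $r_J$ of least norm, and

$$r_J^T\,(y_J(z)-r_J)\ge0\quad\text{for all }z\in Z. \tag{6}$$

Thus $\|y_J\|^2$ has minimum value $\mu_J=\|r_J\|^2$ on $Z$, attained on $P_J=\{z\in Z: y_J(z)=r_J\}$. Let $\varepsilon$ be the smallest positive $\mu_J$, with $\varepsilon=\infty$ if there is none.

The following scheme is that of [1], with the line search test made explicit.

**ALGORITHM 1.**

Step 0. *(Initialization) Choose $\sigma\in(0,1)$ and $z^0\in Z$, and set $k=0$.*

Step 1. *(Subproblem) Put $J_k=J(z^k)$, $\bar z^k=G(z^k)$ and $\Delta_k=\theta(z^k)-\|y_{J_k}(\bar z^k)\|^2$.*

Step 2. *(Termination Test) If $\Delta_k=0$, stop.*

Step 3. *(Line Search) Choose $\lambda=\lambda_k\in(0,1]$ such that*

$$\theta\big(z^k+\lambda(\bar z^k-z^k)\big)\le\theta(z^k)-\sigma\lambda\Delta_k, \tag{7}$$

*taking $\lambda_k=1$ if this value satisfies (7). Put $z^{k+1}=z^k+\lambda_k(\bar z^k-z^k)$, increase $k$ by one, and return to Step 1.*

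The line search is of *Armijo type* if, for a fixed $\rho\in(0,1)$, each $\lambda_k$ is at least the largest of $1,\rho,\rho^2,\dots$ that satisfies (7). Ordinary backtracking is the basic example.

The condition on the subproblem operator $G$ in [1] requires $G(z^k)$ to equal the limit of the iterates once the index sets are identified. We replace it by one that does not refer to a solution and can be met for all data.

**CONDITION 1.** *For each $z\in Z$, $G(z)$ is the point of $P_{J(z)}$ nearest to $z$.*

**THEOREM 1.** *Let $N$, $q$ and $z^0\in Z$ be arbitrary, and let $G$ satisfy Condition 1.*

*(a) With a line search of Armijo type, Algorithm 1 stops at some finite $K$. If $\theta(z^k)<\varepsilon$ for some $k$, then $z^K$ is a solution.*

*(b) With any line search allowed in Step 3, if $\inf_k\|H_1(z^k)\|=0$, then Algorithm 1 stops at a solution. In particular, no infinite run has a solution as an accumulation point.*

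**PROOF.** Put $E_k=\|y_{J_k}(z^k)-r_{J_k}\|$. Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear system. We apply it to the finitely many $P_J$ and use (4) and (6). This gives a constant $\kappa>0$ such that

$$\|\bar z^k-z^k\|\le\kappa E_k,\qquad E_k^2\le\Delta_k. \tag{8}$$

Also, $E_k=0$ implies $\Delta_k=0$. By (5) with $w=z^k$, the convexity of $\|y_{J_k}\|^2$ and (8),

$$\theta\big(z^k+\lambda(\bar z^k-z^k)\big)\le\theta(z^k)-\lambda\Delta_k+\lambda^2L^2\kappa^2\Delta_k,\qquad 0\le\lambda\le1.$$

So (7) holds for $\lambda\le\min\{1,(1-\sigma)/(L\kappa)^2\}$. Step 3 is therefore well defined, and steps of Armijo type are bounded away from zero.

If the algorithm stops at $K$, then $\theta(z^K)=\mu_{J_K}$. Since $\theta$ decreases, this value is zero if some $\theta(z^k)<\varepsilon$. It remains to exclude an infinite run.

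In such a run $E_k>0$ for all $k$, and $\theta(z^k)$ decreases to a limit $\theta_\infty$. Moreover $\Delta_k\to0$. In case (a) this follows from (7), and in case (b) from $\Delta_k\le\theta(z^k)\to0$. We derive a contradiction in three parts, discarding finitely many initial iterations whenever convenient.

*The iterates converge.* The numbers $\mu_{J_k}=\theta(z^k)-\Delta_k$ lie in a finite set and tend to $\theta_\infty$, so we may assume that they all equal $\theta_\infty$. Then (7) gives $\Delta_{k+1}\le(1-\sigma\lambda_k)\Delta_k$, whence

$$\tfrac12\sigma\lambda_k\sqrt{\Delta_k}\le\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}.$$

By (8), $\sum_k\|z^{k+1}-z^k\|<\infty$, so $z^k$ converges to some $z^*\in Z$. Write $y^*=y(z^*)$. If $J$ occurs infinitely often, then (4) gives $\|y_J^*\|^2=\theta_\infty=\mu_J$. We may thus assume $z^*\in P_{J_k}$ for all $k$. Consequently $r_{J_k}=y^*_{J_k}$ and, for $j\in J_k$,

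$$y_j(\bar z^k)=y_j^*,\qquad y_j(z^{k+1})-y_j^*=(1-\lambda_k)\big(y_j(z^k)-y_j^*\big). \tag{9}$$

*The quantity $E_k$ contracts.* We claim that eventually

$$E_{k+1}\le(1-\lambda_k)E_k. \tag{10}$$

We may assume that, for each $i\in C$, every strict inequality among $0$, $z_i$ and $F_i$ that holds at $z^*$ holds at all $z^k$. If $j\in T(z^k)$, then $y_j^*\le0$, and (9) gives $j\in T(z^{k+1})$. The sets $T(z^k)$ therefore increase, and we may assume that they all equal one set $T$. Every paired row outside $T$ is then nonnegative at all the iterates and at $z^*$.

Say that a pair is *tied at level $t$* if both its rows equal $t$ at $z^*$. If a pair is not tied, or is tied at a negative level, its intersection with $J_k$ does not depend on $k$.

A pair tied at a positive level has exactly one row in $J_k$. Suppose that $j\in J_{k+1}\setminus J_k$ belongs to such a pair, with partner $j'\in J_k$. The affine function $y_j-y_{j'}$ is nonnegative at $z^k$ and nonpositive at $z^{k+1}$, so it is nonpositive at $\bar z^k$. If $j$ is the row $z_i$, the rule for ties makes the last two inequalities strict. Since $y_{j'}(\bar z^k)=y_{j'}^*=y_j^*>0$, we obtain

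$$y_j^*\big(y_j(\bar z^k)-y_j^*\big)\le0,$$

with strict inequality if $j$ is the row $z_i$. On the other hand, (6) for $J_{k+1}$ at the point $\bar z^k$ gives

$$\sum_{j\in J_{k+1}}y_j^*\big(y_j(\bar z^k)-y_j^*\big)\ge0.$$

Every term not just considered is zero, because either $j\in J_k$ or $j$ belongs to a pair tied at level zero. Hence no pair tied at a positive level switches from $F_i$ to $z_i$. Each such pair switches at most once, and we may assume that none does.

By (9), the contributions to $E_k^2$ of the equation rows and of all pairs discussed so far are multiplied by exactly $(1-\lambda_k)^2$ in iteration $k$.

A pair tied at level zero contributes $\psi(z_i^k,F_i(z^k))$ to $E_k^2$. This is the sum of $y_j(z^k)^2$ over its rows in $J_k$. Its row outside $J_k$, if there is one, is not in $T$ and so is nonnegative at $z^{k+1}$. Hence $\psi(z_i^{k+1},F_i(z^{k+1}))$ is at most the sum of $y_j(z^{k+1})^2$ over its rows in $J_k$. By (9), that sum equals $(1-\lambda_k)^2\psi(z_i^k,F_i(z^k))$. This proves (10).

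*The steps cannot all be damped.* Since $E_{k+1}>0$, (10) forces $\lambda_k<1$ for every $k$. Put $D_k=\|z^k-z^*\|$, which is positive because $z^k\notin P_{J_k}$. By (8) and (10),

$$D_k\le\kappa\sum_{t\ge k}\lambda_tE_t\le\kappa\sum_{t\ge k}(E_t-E_{t+1})\le\kappa E_k. \tag{11}$$

The unit step fails (7), so $\theta(\bar z^k)>\mu_{J_k}+(1-\sigma)\Delta_k$. The rows outside $J_k$ are nonnegative at $z^*$, so (5) with $w=z^*$ gives $\theta(\bar z^k)\le\mu_{J_k}+L^2\|\bar z^k-z^*\|^2$. Therefore

$$\|\bar z^k-z^*\|^2\ge\delta E_k^2,\qquad \delta=(1-\sigma)/L^2.$$

As $\bar z^k$ is the projection of $z^k$ onto a convex set containing $z^*$,

$$(z^k-z^*)^T(\bar z^k-z^*)\ge\|\bar z^k-z^*\|^2.$$

Squaring the norm of $z^{k+1}-z^*=(1-\lambda_k)(z^k-z^*)+\lambda_k(\bar z^k-z^*)$ and using $2\lambda_k-\lambda_k^2\ge\lambda_k$, we get

$$D_{k+1}^2\ge(1-\lambda_k)^2D_k^2+\delta\lambda_kE_k^2. \tag{12}$$

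Together with (10), this yields

$$\frac{D_{k+1}^2}{E_{k+1}^2}\ge\frac{D_k^2}{E_k^2}+\delta\lambda_k.$$

These ratios are bounded by (11), so $\sum_k\lambda_k<\infty$. Since every $\lambda_k<1$, it follows that $\prod_k(1-\lambda_k)>0$. But (12) also gives $D_{k+1}\ge(1-\lambda_k)D_k$. Thus $D_k$ is bounded away from zero, contradicting $z^k\to z^*$. ∎

We next give two subproblems to which the theorem applies. As in [1], let $\alpha$, $\beta$ and $\gamma$ be the sets of $i\in C$ with $F_i(z)<z_i$, $F_i(z)=z_i$ and $F_i(z)>z_i$, respectively.

**SUBPROBLEM A.** *Take $Z=R^p$, protect no row, and let $G(z)=z-(\nabla y_J)^\dagger y_J(z)$, where $J=J(z)$ and $\dagger$ denotes the Moore–Penrose inverse.*

This is the Newton system for $H_1$, solved in the least-squares sense, with one change: if $z_i$ and $F_i(z)$ are both nonpositive, both equations are imposed.

**SUBPROBLEM B.** *Take $Z=\{z: z_C\ge0\}$ and protect the rows $z_i$. Let $G(z)$ be the point nearest to $z$ among the minimizers over $\tilde z\in Z$ of*

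$$\sum_{i\notin\gamma}F_i(\tilde z)^2+\sum_{i\in\gamma}\tilde z_i^2 .$$

For the LCP, this is the constrained Subproblem 3 of [1], the NE/SQP subproblem, with all ties assigned to $F_i$ (that is, $\beta_1=\beta$ there). For the VIP, it differs from that subproblem in retaining the term $\nabla g_\gamma^Tu_\gamma$ in the first block of (2).

A solution $z^*$ is *b*-regular if every principal submatrix of $N$ indexed by $(\{1,\dots,p\}\setminus C)\cup\alpha(z^*)\cup\eta$, with $\eta\subseteq\beta(z^*)$, is nonsingular. In that case both subproblems keep the one-step property proved in [1].

**PROPOSITION 1.** *Subproblems A and B satisfy Condition 1 for all $N$ and $q$. If $z^*$ is a b-regular solution, then $G(z)=z^*$ for all $z\in Z$ near $z^*$.*

**PROOF.** For Subproblem A, $-(\nabla y_J)^\dagger y_J(z)$ is the least-norm minimizer of $d\mapsto\|y_J(z+d)\|^2$. For Subproblem B, $F_i(z)\le0$ with $i\in C$ implies $i\in\alpha\cup\beta$. So $T(z)$ adds no row, and the objective is $\|y_{J(z)}(\tilde z)\|^2$.

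Near a solution $z^*$, all rows in $J(z)$ vanish at $z^*$. The equation rows and the smaller row of each pair form a square system, which is nonsingular if $z^*$ is *b*-regular. Hence $P_{J(z)}=\{z^*\}$. ∎

With a safeguard on the step, the length of the final phase can be bounded without regularity. Let $\hat\lambda_k$ be the largest $\lambda\in[0,1]$ for which all rows outside $J_k$ are nonnegative at $z^k+\lambda(\bar z^k-z^k)$. A row outside $J_k$ that is negative at $\bar z^k$ is unprotected, and hence positive at $z^k$. So $\hat\lambda_k>0$. By (5) with $w=z$ and convexity, $\hat\lambda_k$ satisfies (7). The larger of $\hat\lambda_k$ and the backtracking step is thus a step of Armijo type.

**PROPOSITION 2.** *Suppose that $\lambda_k\ge\hat\lambda_k$ at every iteration. Once $\theta(z^k)<\varepsilon$, a solution is reached within $2m+1$ further iterations with Subproblem A, and within $m+1$ with Subproblem B.*

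**PROOF.** From then on $r_{J_k}=0$, so $T(z^k)\subseteq T(z^{k+1})$. If $\hat\lambda_k=1$, then $\theta(\bar z^k)=0$ by (5), and $z^{k+1}$ is a solution. Otherwise an unprotected row outside $J_k$ decreases to zero at $\hat\lambda_k$ and belongs to $T(z^{k+1})\setminus T(z^k)$. This can happen at most once for each of the $2m$, respectively $m$, unprotected paired rows. ∎

The next two examples show that choosing the nearest solution does not by itself make the subproblems of [1] finite. The first uses the familiar three-cycle of the Newton-min method; compare [15].

**EXAMPLE 1.** Let $n=m=3$, $l=0$, $e=(1,1,1)^T$, $f(x)=Rx$ and $g(x)=-Wx$, where

$$R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad W=I-\tfrac14ee^T.$$

The problem is monotone. Since $WR=RW=R$ and $W$ is nonsingular, the first block of (2) vanishes exactly when $u=Rs$, where $s=Wx$. Let $\Pi$ apply the shift $(t_1,t_2,t_3)\mapsto(t_3,t_1,t_2)$ to both $x$ and $u$.

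Start at $x^0=-(2,1,1)$, $u^0=(0,-1,1)$. Then $s=(-1,0,0)$, and $H_1(z^0)\ne0$. Subproblem 1 of [1] is the system $u=Rs$, $s_1=s_3=u_2=0$, whose solutions form the line spanned by $\Pi z^0$. The nearest one is $\frac12\Pi z^0$. By symmetry and homogeneity, unit steps give $z^k=2^{-k}\Pi^kz^0$. This sequence converges to the solution $0$ and contains no solution.

For the Minty-map formulation, start at the same $x^0$ with $u^0=(1,-1,1)$. Subproblems 2 and 4 of [1] again have the solution line spanned by $\Pi z^0$, and $z^k=(4/9)^k\Pi^kz^0$. No ties occur in either run. The unit steps pass the Armijo test on the squared residual for $\sigma\le3/4$.

**EXAMPLE 2.** Let $n=m=2$, $l=0$, $f=0$ and $-g(x)=(x_2,(x_1-x_2)/\sqrt2)$. Use the constrained Subproblem 3 of [1] with the nearest solution, but assign ties to $u_i$. From $x^0=(-1,0)$, $u^0=0$, the multipliers stay zero and $x$ is projected alternately onto the lines $x_1=x_2$ and $x_2=0$. Each step halves $\|H_1\|^2$ and so is accepted for $\sigma\le1/2$. The run is infinite, with $z^{2k}=2^{-k}z^0$. Thus the rule for ties in Subproblem B cannot be reversed.

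In the rest of the note, Algorithm 1 is used with Subproblem A or B and a line search of Armijo type. Its last iterate need not be a solution: for the LCP with $F(z)\equiv1$, it stops at once from $z^0=2$. A *restart* begins a new run from a point of $Z$ at which $\theta$ is smaller than at the last iterate. Every run is finite and ends at one of the values $\mu_J$. Hence there can be at most $3^m$ runs.

**COROLLARY 1.** *For all $N$ and $q$, Algorithm 1 with restarts along coordinate directions finds an exact local minimizer of $\theta$ on $Z$ in finitely many iterations.*

**PROOF.** We have $\psi(s,t)=\min\{s^2+\min\{0,t\}^2,\ t^2+\min\{0,s\}^2\}$. So $\theta$ is the minimum of finitely many differentiable convex functions, and its directional derivative $\theta'(z;d)$ is superadditive in $d$. The cone of feasible directions of $Z$ at the last iterate $z$ is generated by the signed coordinate vectors it contains.

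If $\theta'(z;d)<0$ for one of these vectors, backtracking along it gives a restart. Otherwise $\theta'(z;\cdot)\ge0$ on the whole cone. Then $z$ minimizes over $Z$ each of the convex functions active at $z$, and so is a local minimizer of $\theta$. ∎

A different restart leads to solutions when $N^T$ is a $P_*$-matrix [16]. This means that, for some $\tau\ge1$ and all $w$,

$$\sum_i\max\{0,-w_i(N^Tw)_i\}\le\tau\sum_i\max\{0,w_i(N^Tw)_i\}. \tag{13}$$

Every positive semidefinite $N$, symmetric or not, satisfies (13) with $\tau=1$.

**PROPOSITION 3.** *Suppose that Algorithm 1 stops at $z$ with $\theta(z)>0$, and let $J=J(z)$.*

*(a) If no paired row in $J$ is positive at $z$, the problem has no solution.*

*(b) If some paired row in $J$ is positive at $z$ and (13) holds, a restart is obtained by solving one system of linear inequalities and making a ratio test. If $N$ is positive semidefinite, the ratio test alone suffices.*

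**PROOF.** (a) We have $y_J(z)=r_J$. A solution $\hat z$ would lie in $Z$, and (6) would give $\theta(z)\le r_J^Ty_J(\hat z)\le0$.

(b) Define $a,b\in R^p$ as follows. Let $a_i=F_i(z)$ if the row $F_i$ is in $J$, let $b_i=z_i$ if the row $z_i$ is in $J$, and set all other components to zero. Put $c=-N^Ta$.

The gradient of $\frac12\|y_J\|^2$ at $z$ is $b-c$. Since $z\in P_J$, we have $c\le b$, with $c_i=b_i$ unless $i\in C$ and $z_i=0$. Thus $c_i=0$ for $i\notin C$. For $i\in C$, the definition of $J$ gives:

- if $a_i>0$, then $z_i\ge F_i(z)>0$ and $c_i=0$;
- $c_i>0$ exactly when $b_i>0$, and then $F_i(z)>z_i>0$ and $a_i=0$;
- if $c_i<0$, then $z_i\le0$.

Consequently

$$a_i(N^Ta)_i=-a_ic_i\le0\quad\text{for all }i, \tag{14}$$

and (13) implies $a_ic_i=0$ for all $i$.

We claim that some $d$ satisfies, componentwise,

$$\operatorname{sign}d=-\operatorname{sign}a,\qquad \operatorname{sign}Nd=-\operatorname{sign}c. \tag{15}$$

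If $N$ is positive semidefinite, then $a^TNa=0$ gives $Na=-N^Ta=c$, and $d=-a$ will do. In general, suppose that (15) has no solution. Motzkin's transposition theorem then gives vectors $\zeta$ and $\xi=-N^T\zeta$ such that all products $a_i\xi_i$ and $c_i\zeta_i$ are nonnegative and at least one is positive. For $w=a+t\zeta$,

$$w_i(N^Tw)_i=-t(a_i\xi_i+c_i\zeta_i)-t^2\zeta_i\xi_i.$$

As $t\downarrow0$, the left side of (13) is at least a positive multiple of $t$, while the right side is $O(t^2)$. This contradiction proves the claim.

Now move along $z+td$, $t\ge0$. The equation rows are constant, and so are the pairs with $a_i=c_i=0$. In a pair with $a_i<0$ or $c_i<0$, one row is constant and nonpositive while the other increases, so $\psi$ does not increase. In a pair with $a_i>0$ or $c_i>0$, both rows start positive, one is constant, and the other decreases. By hypothesis there is at least one pair of this last kind.

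Stop at the first $t$ at which one of the decreasing rows reaches zero. No term of (3) has increased, one positive term has become zero, and the point still lies in $Z$. ∎

If $\nabla f$ is positive semidefinite, so is the matrix $N$ in (2). The next result therefore covers all linear programs and convex quadratic programs. It needs none of the convergence, strict convexity and linear independence assumptions of Corollary 1 in [1].

**COROLLARY 2.** *Let $\nabla f$ be positive semidefinite. From any $z^0\in Z$, Algorithm 1 with the restarts of Proposition 3 either finds a solution of (1) or shows that none exists, in finitely many iterations.*

Finally, consider the LCP

$$z\ge0,\qquad Nz+q\ge0,\qquad z^T(Nz+q)=0.$$

The matrix $N$ is *column sufficient* if $w_i(Nw)_i\le0$ for all $i$ forces all these products to vanish. It is *sufficient* if $N$ and $N^T$ are both column sufficient. Väliaho [17] proved that the sufficient matrices are exactly the $P_*$-matrices.

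**COROLLARY 3.** *Let $N$ be sufficient. For any $q$ and $z^0\in Z$, Algorithm 1 with the restarts of Proposition 3 either solves the LCP or shows that it has no solution, in finitely many iterations. If $N$ is a P-matrix, the first run ends at the solution.*

**PROOF.** Since $N^T$ is sufficient, (13) holds. The first assertion follows from Theorem 1 and Proposition 3.

Inequality (14) holds at the last iterate of any run. If $N$ is a P-matrix, then $N^T$ reverses the sign of no nonzero vector [9], so $a=0$ and $c=0$. Then $b_i=c_i=0$ whenever $z_i\ne0$, while $b_i=0$ by definition when $z_i=0$. Hence $\theta(z)=\|a\|^2+\|b\|^2=0$. ∎
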